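# Linear-size removal of negation from consistent probabilistic logic programs, using negative probabilities and auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchman and Poole showed that negation in a strongly consistent probabilistic logic program can be traded for negative rule probabilities, provided that no deterministic rule contains a negation. Their translation turns a rule with $k$ negations into $2^k$ rules. We prove that $2^k$ rules are needed in the worst case if no variables are added.

With auxiliary variables, we remove both the exponential factor and the restriction on deterministic rules. Every strongly consistent program, propositional or relational (over one finite population, without constants or function symbols), has a negation-free translation of linear size whose marginal on the original variables is exactly the original distribution. One translation serves all population sizes for which the program is strongly consistent. Its auxiliary variables may have negative probabilities.

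We then determine exactly when there is a translation whose joint distribution, auxiliary variables included, is nonnegative. For a strongly consistent propositional program with a nonnegative distribution, this happens if and only if one of its possible models is contained in all the others, and linear size again suffices. We also give the corresponding characterization for relational programs with unbounded populations.

*Keywords:* Negative probability; Negation; Stable models; Translation; Unbounded populations

## 1. Introduction

Probabilistic logic programs (PLPs) describe a distribution by making independent random choices and letting a logic program derive their consequences. ICL [11], PRISM [12] and ProbLog [5] all follow this pattern. Negation makes such programs easier to write, but a program with negation need not have a unique model, and inference algorithms must treat negation separately.

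Buchman and Poole [2,3] proposed replacing negation by negative rule probabilities. Their main theorem applies to *strongly consistent* programs, in which every choice of nonzero probability leads to a unique stable model. It requires that deterministic rules have no negations, and it replaces a rule with $k$ negations by $2^k$ rules. We improve this theorem as follows, for propositional programs and for constant-free, function-free relational programs over one finite population.

1. Without auxiliary variables, $2^k$ rules can be necessary, even if the translation may be cyclic (Theorem 1).
2. With auxiliary variables, every strongly consistent program has a translation of linear size, independent of the population (Theorem 2). Negation may occur in deterministic rules and in cycles. The distribution of the auxiliary variables may take negative values.
3. We characterize the strongly consistent programs that have a translation with a nonnegative joint distribution (Theorem 3). Linear size suffices for all propositional programs that have one. It also suffices for all relational programs that satisfy Buchman and Poole's hypotheses and have a nonnegative distribution (Corollary 1).

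Díez and Galán [6] used negative values to factorize the noisy-max. Van den Broeck et al. [13] used weights that cancel to remove existential quantifiers in weighted first-order model counting, and Beame et al. [1, Lemma 3.4] removed classical negation in the same way. Our negation gate adapts this cancellation idea. Those reductions concern weighted counts of classical models, whereas we must reproduce a normalized distribution over stable models by means of least models.

Jha and Suciu [9] multiplied the weight of a world by $\lambda$ using an auxiliary tuple of probability $1-\lambda$, and then conditioned on a constraint. We use their factors, and replace conditioning by saturation, a technique that Eiter and Gottlob [7] used for disjunctive programs. In later work, Buchman and Poole [4] showed that real-valued relational PLPs cannot represent all distributions on a fixed population, and proposed complex parameters. All our parameters are real.

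## 2. Programs

Our terminology follows [3].

### 2.1. Propositional programs

A **rule** has the form
$$p:\ h \leftarrow \bigwedge B^+ \wedge \bigwedge \neg B^-,$$
where $h$ is a Boolean variable, $B^+$ and $B^-$ are sets of variables, and $p\le 1$ is a real number, possibly negative. If $p=1$, the rule is **deterministic** and we omit $p$. A **program** $R$ is a finite multiset of rules. It is a **PLP-naf** if its probabilities are nonnegative, and **translatable** if its deterministic rules have no negations.

A **model** is a set of variables, namely the true ones. A model **violates** a rule if it makes the body true and the head false. For a deterministic negation-free program $\Delta$, we write $M(\Delta)$ for the least model that violates none of its rules. For a general deterministic $\Delta$, the **reduct** $\Delta^G$ is obtained by deleting the rules with $B^-\cap G\ne\emptyset$ and dropping the negative literals from the others. The model $G$ is **stable** if $M(\Delta^G)=G$ [8].

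A **deterministic program realization (DPR)** of $R$ is a selection $\Delta$ of its rules, made deterministic. Its **weight** is $\prod_{r\in\Delta}p_r\prod_{r\notin\Delta}(1-p_r)$. The weights sum to 1. Let
$$W_R(M)=\text{the total weight of the DPRs of which $M$ is a stable model.}$$
The program is **strongly consistent** if each DPR of nonzero weight has exactly one stable model. In that case $W_R$ sums to 1, and we call it the **distribution** $\mathrm P_R$. Negation-free programs are always strongly consistent.

We use probabilistic notation also when some values are negative. A strongly consistent program is **proper** if $\mathrm P_R\ge0$. A model $M$ is **possible** if $\mathrm P_R(M)\neq0$.

### 2.2. Relational programs

Relational rules are built from predicates and logical variables, without constants or function symbols. The logical variables range over one population of size $n\ge1$. A rule may carry a constraint, which is a Boolean combination of equalities between its logical variables. Constraints can express the convention of [3] that a head does not occur in its own body.

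Each substitution that satisfies the constraint gives a separate ground rule. The semantics for size $n$ is that of the resulting propositional program. We write $V$ for the set of ground atoms of the predicates of $R$, leaving $n$ implicit. Propositional programs are the case without logical variables.

A rule followed by $[j]$ has $j$ extra logical variables that occur in no atom, so each of its ground rules is repeated $n^j$ times. This is only an abbreviation: one can add a deterministic fact $dom(X)$ and put $dom(X_1),\dots,dom(X_j)$ in the body.

We write $|R|$ for the number of rules and $\|R\|$ for the number of symbols, both before grounding. A probability counts as one symbol, and $[j]$ counts as $j$ symbols. **Size** refers to $\|R\|$.

### 2.3. Translations

**Definition 1.** Let $R$ be strongly consistent for every population size in a set $\mathcal N$. A **translation** of $R$ on $\mathcal N$ is a single negation-free program $Q$ such that, for every $n\in\mathcal N$, the marginal of $\mathrm P_Q$ on $V$ is $\mathrm P_R$. The variables of $Q$ outside $V$ are **auxiliary**. The translation is **proper** if $Q$ is proper for every $n\in\mathcal N$.

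In a general translation, the auxiliary variables are treated like the noise variables in [3, Example 2]: they are summed out and need no probabilistic meaning. In a proper translation, all the variables together have an ordinary distribution. Neither notion involves conditioning or renormalization.

## 3. Motivating the need for a stronger translation

The result we improve is the following. Our proofs do not depend on it.

**Theorem** (Buchman and Poole [3, Theorems 6 and 7]). *Fix the population. A strongly consistent translatable program $R$ has a translation $R^T$ without auxiliary variables and with at most $\sum_i2^{k_i}$ rules, where $k_i$ is the number of negations in the $i$-th rule of $R$.*

Very simple programs fall outside this theorem.

**Example 1.** The following program defines exposure to passive smoking:
$$\begin{aligned}
0.3:\ & smokes(X)\\
0.1:\ & friends(X,Y)\\
& exposed(X)\leftarrow friends(X,Y)\wedge smokes(Y)\wedge\neg smokes(X).
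\end{aligned}$$
It is acyclic, and hence strongly consistent for every $n$. It is not translatable, because its last rule is deterministic.

Other programs are covered, but at a high price.

**Example 2.** The default $0.9:\ h\leftarrow b\wedge\neg a_1\wedge\dots\wedge\neg a_{30}$ has thirty exceptions. In $R^T$ it becomes $2^{30}$ rules.

Section 4 shows that this growth cannot in general be avoided without auxiliary variables. Sections 6 and 7 show that auxiliary variables overcome both difficulties.

## 4. Translations without auxiliary variables cannot always be compact

For $k\ge1$, let $R_k$ have the variables $h$ and $a_i,b_i,c_i,u_i$ for $1\le i\le k$, and the rules
$$\begin{aligned}
&\tfrac12:\ x,\qquad \tfrac12:\ u_i\leftarrow x &&\text{for all $i$ and all } x\in\{a_i,b_i,c_i\},\\
&\tfrac12:\ h\leftarrow x\wedge x' &&\text{for the three pairs }\{x,x'\}\subset\{a_1,b_1,c_1\},\\
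&\tfrac12:\ h\leftarrow \textstyle\bigwedge_{i=1}^k(u_i\wedge\neg a_i).
\end{aligned}$$
This is an acyclic translatable PLP-naf with $6k+4$ rules and size $O(k)$. Only its last rule has negations.

**Theorem 1.** *Every negation-free propositional program with the same variables and the same possible models as $R_k$ has at least $2^k$ rules.*

The proof is in Appendix A. It allows the program to be cyclic and to have negative probabilities, so the theorem does not follow from the uniqueness of the canonical form for conditional distributions [3, Corollary 1]. The upper bound of Section 3 is $2^k+6k+3$ for $R_k$, and is therefore optimal up to an additive $6k+3$.

## 5. Modules

We assemble translations from small parts. This section gives the rules for calculating with them.

### 5.1. Stacking

A **module** is a ground negation-free program $Q$ together with a set $A$ of **own variables** that contains all its heads. Its other variables are **inputs**. Given the set $J$ of true inputs and $N\subseteq A$, let $\mathrm P_Q(N\mid J)$ be the total weight of the DPRs $\Delta$ with $M(\Delta\cup J)=J\cup N$, where $J$ is read as a set of facts. These numbers sum to 1 over $N$. The module is **proper** if they are nonnegative for every $J$.

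Suppose that no own variable of $Q_2$ is a variable of $Q_1$. We then say that $Q_2$ is **stacked** on $Q_1$, and we have
$$\mathrm P_{Q_1\cup Q_2}(N_1\cup N_2\mid J)=\mathrm P_{Q_1}(N_1\mid J)\;\mathrm P_{Q_2}(N_2\mid J\cup N_1).\tag{1}$$
Indeed, the weights of the two parts of a DPR multiply, and its least model can be computed first for $Q_1$ and then for $Q_2$. This is the simplest case of splitting [10]. In particular, a stack of proper modules is proper.

### 5.2. Factors

For $\lambda\ge0$, we write $\langle\lambda\rangle:h\leftarrow B$ for the rule with probability $1-\lambda$, and call $\lambda$ its **factor**. In terms of the strengths of [3], $\lambda=e^{-\sigma}$. If $h$ is the only own variable of a module and occurs in no body, then
$$\mathrm P(\neg h\mid J)=\text{the product of the factors of the rules whose bodies are true in $J$}.\tag{2}$$

We also need factors that depend on $n$. Let $\Lambda=\prod_i\lambda_i^{\,n^{j_i}}$ with constants $\lambda_i>0$, and let $h$ and $B$ consist of nullary atoms. Then $\langle\Lambda\rangle:h\leftarrow B$ stands for the list of rules
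$$\langle\lambda_i\rangle:\ h\leftarrow B\quad[j_i].$$
This list does not depend on $n$, and the factors of its ground rules multiply to $\Lambda$. Numbers of this form are closed under products and quotients. An example is $2^{|V|}=\prod_a2^{\,n^{\mathrm{arity}(a)}}$, where $a$ ranges over the predicates of $R$.

### 5.3. Exact negation

**Definition 2.** The **gate** $\mathrm{Not}(x,\bar x)$ is the module
$$\{\ -1:\ x^\circ,\qquad \tfrac12:\ x^\circ\leftarrow x,\qquad -1:\ \bar x\leftarrow x^\circ\ \}$$
with input $x$, where $x^\circ$ is a new variable used nowhere else.

**Lemma 1.** *In $\mathrm{Not}(x,\bar x)$, we have $\mathrm P(\bar x\mid\neg x)=1$ and $\mathrm P(\bar x\mid x)=0$.*

**Proof.** By (2), $\mathrm P(\neg x^\circ\mid\neg x)=2$ and $\mathrm P(\neg x^\circ\mid x)=2\cdot\frac12=1$. Hence $x^\circ$ has probability $-1$ in the first case and $0$ in the second. The probability of $\bar x$ is $-1$ times that of $x^\circ$. □

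By (1), once $x^\circ$ is summed out, a gate in a stack acts exactly like the deterministic rule $\bar x\leftarrow\neg x$. This argument needs $x$ to be an input or to be defined below the gate, so it does not handle negation inside cycles.

## 6. Strongly consistent PLPs have linear-size translations

To keep the gates outside all cycles, we guess a model and test whether it is stable.

For each predicate $a$ of $R$ we use new predicates $g_a,\bar g_a,d_a,\bar d_a$ of the same arity. The atoms of $g_a$ hold the guess, and those of $d_a$ hold what is derived from it. We identify an assignment to the $g$-atoms with a set $G\subseteq V$.

When a rule is given for each predicate $a$, all its atoms indexed by $a$ carry the same tuple of distinct logical variables, which we omit. Thus $\mathrm{Not}(g_a,\bar g_a)$ consists of three relational rules, and it grounds to one gate for each atom of $a$.

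### 6.1. Testing stability

**Definition 3.** The **checker** $C(R)$ has the $g$-atoms as inputs. It is the following stack, where $bad$ is a new nullary atom.

1. $\mathrm{Not}(g_a,\bar g_a)$ for each $a$.
2. A copy of each rule of $R$, with the same probability, arguments and constraint. In the head and the positive literals, each predicate $a$ is replaced by $d_a$. Each negative literal $\neg a$ is replaced by $\bar g_a$.
3. $\mathrm{Not}(d_a,\bar d_a)$ for each $a$.
4. The rules $bad\leftarrow d_a\wedge\bar g_a$ and $bad\leftarrow g_a\wedge\bar d_a$ for each $a$.

**Lemma 2.** *For every program $R$, every $n$ and every $G\subseteq V$, we have $\mathrm P_{C(R)}(\neg bad\mid G)=W_R(G)$.*

**Proof.** By Lemma 1 and (1), we may treat the gates as exact negations. The true $\bar g$-atoms then describe $V\setminus G$. The DPRs of part 2 correspond to the DPRs $\Delta$ of $R$, with equal weights. For the one corresponding to $\Delta$, the true $d$-atoms describe $M(\Delta^G)$. Parts 3 and 4 leave $bad$ false exactly when $M(\Delta^G)=G$. Summing over $\Delta$ gives $W_R(G)$. □

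### 6.2. The translation

A uniform guess equals a given model with probability $2^{-|V|}$. A factor of $2^{|V|}$ compensates for this exactly.

**Definition 4.** The program $R^L$ consists of $C(R)$ and
$$\tfrac12:\ g_a,\qquad \langle2^{|V|}\rangle:\ bad,\qquad \mathrm{Not}(bad,ok),\qquad a\leftarrow g_a\wedge ok,$$
where $ok$ is new, and the first and last rules are included for each predicate $a$ of $R$.

**Theorem 2.** *Let $R$ be a program with $v$ predicates. Then $R^L$ is a translation of $R$, not necessarily proper, on the set of all population sizes for which $R$ is strongly consistent.*

*It has $|R|+11v+3$ rules and size $O(\|R\|)$. Each of its probabilities is $-1$, $\frac12$, $1$, or a probability of $R$.*

**Proof.** The checker has $|R|+8v$ rules, and Definition 4 adds $3v+3$. Apart from the copy of $R$ and the last gate, there are eleven rules for each predicate $a$, each of size $O(1+\mathrm{arity}(a))$. This gives the size bound. The list of probabilities can be read off the definitions.

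Stack the parts in this order: the guesses, parts 1–3 of the checker, all rules with head $bad$, the last gate, and the rules for the original predicates. By (1), (2) and Lemmas 1 and 2,
$$\mathrm P_{R^L}(G,\ ok)=2^{-|V|}\cdot2^{|V|}\cdot W_R(G)=W_R(G).$$
The set of true original variables is $G$ if $ok$ holds, and $\emptyset$ otherwise. So each nonempty $M\subseteq V$ has marginal probability $W_R(M)$.

If $R$ is strongly consistent, then $W_R=\mathrm P_R$. Both $\mathrm P_R$ and the marginal sum to 1, so they also agree at $\emptyset$. □

### 6.3. The translation cannot be reversed

Theorem 2 shows that, with auxiliary variables, negative probabilities express everything that negation does, also for unbounded populations. If the auxiliary variables may be improper, they express strictly more.

**Proposition 1.** *There is a negation-free program in which, for every $n$, the set $\{x:a(x)\}$ is uniformly distributed over the subsets of odd size. For even $n$, no strongly consistent PLP-naf has this marginal, whatever auxiliary predicates it uses.*

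**Proof.** Take
$$\{\ \tfrac12:\ g(X),\quad -1:\ y(X)\leftarrow g(X),\quad -2:\ b\leftarrow y(X),\quad a(X)\leftarrow g(X)\wedge b\ \}.$$
Given $G=\{x:g(x)\}$, each member of $G$ contributes $2\cdot1+(-1)\cdot3=-1$ to the product $\mathrm P(\neg b\mid G)$. Hence $\mathrm P(G,b)=2^{-n}(1-(-1)^{|G|})$. Each odd set receives $2^{1-n}$ and each nonempty even set receives 0. This leaves 0 for $\emptyset$.

In a PLP-naf, the DPR consisting of just the deterministic rules has positive weight. It is invariant under permutations of the population, and so is its unique stable model. All weights are nonnegative, so with positive probability $a$ holds for nobody or for everybody. For even $n$, both sets have even size. □

## 7. Proper translations

The translation $R^T$ of [3] adds no variables, so it is proper whenever $R$ is. The gates in $R^L$ give up this property. In this section we recover it whenever that is possible. We first identify an obstacle, then develop three tools, and finally prove the characterization, Theorem 3.

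### 7.1. Translatable programs have a least possible model

**Lemma 3.** *Let $R$ be translatable, and let $D$ consist of its deterministic rules. There are $\gamma\in(0,1]$ and an integer $0\le\ell\le\|R\|$ such that, whenever $R$ is strongly consistent for size $n$, every possible model contains $M(D)$ and $\mathrm P_R(M(D))\ge\gamma^{n^\ell}$.*

**Proof.** A DPR of nonzero weight contains $D$, so its stable model contains $L=M(D)$.

For such a DPR, $L$ is stable if and only if $L$ violates none of its rules. Indeed, a stable model violates no rule. Conversely, if $L$ violates no rule, then it satisfies the reduct, and it is the least model of the reduct because the reduct contains $D$.

Hence $\mathrm P_R(L)=\prod(1-p_r)$, where $r$ ranges over the ground rules violated by $L$. None of these is deterministic. Let $\gamma$ be the product of $\min(1,1-p_r)$ over the non-deterministic rules of $R$ before grounding, and let $\ell$ be the largest number of logical variables in a rule. Each rule has at most $n^\ell$ ground instances, which gives the bound. □

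The lemma applies to every negation-free program. If that program is proper, its least possible model cannot be cancelled when auxiliary variables are summed out.

**Example 3.** The possible models of $\{\frac12:a,\ \ b\leftarrow\neg a\}$ are $\{a\}$ and $\{b\}$. Neither contains the other, so this program has no proper translation of any size. Theorem 2 still applies to it.

### 7.2. Saturation

Our first tool reweights the models of a module, and collects the remaining probability in a single model.

**Definition 5.** Let $Q$ be a module with own variables $A$, and let $e$ be a new variable. Let $E$ be a multiset of rules $\langle\lambda_i\rangle:e\leftarrow\bigwedge B_i$ with $B_i\subseteq A$. The **saturation** of $Q$ by $E$ is the module
$$\mathrm{Sat}(Q,E)=Q\cup E\cup\{x\leftarrow e:\ x\in A\},$$
with own variables $A\cup\{e\}$. For $N\subseteq A$, put $\theta(N)=\prod_{i:B_i\subseteq N}\lambda_i$.

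In a relational program, the rules $x\leftarrow e$ take one rule per predicate.

**Lemma 4.** *Given inputs $J$, the module $\mathrm{Sat}(Q,E)$ assigns $\mathrm P_Q(N\mid J)\,\theta(N)$ to each $N\subseteq A$. The only other model that can have nonzero probability is $A\cup\{e\}$, and*
$$\mathrm P(e\mid J)=1-\sum_{N\subseteq A}\mathrm P_Q(N\mid J)\,\theta(N).$$
*In particular, if $Q$ is proper and $\mathrm P(e\mid J)\ge0$ for all $J$, then $\mathrm{Sat}(Q,E)$ is proper.*

**Proof.** Fix a DPR of $Q$ with least model $J\cup N$. If no selected rule of $E$ has its body in $N$, then $J\cup N$ is still the least model. These selections from $E$ have total weight $\theta(N)$. For every other selection, $e$ is derived, and then so is all of $A$. □

### 7.3. Negative noise inside a proper distribution

Let $\mathcal Y$ be a set of $m$ variables, each with a number $p_y\le0$. For $Y\subseteq\mathcal Y$, put
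$$\mu(Y)=\prod_{y\in Y}p_y\prod_{y\notin Y}(1-p_y),\qquad\text{and let}\qquad \delta=\prod_{y\in\mathcal Y}\frac1{2(1-p_y)}.\tag{3}$$
The facts $p_y:y$ would have the distribution $\mu$, which is in general improper. Our second tool subtracts a small multiple of $\mu$ from the uniform distribution.

Let $s$ be new, and let $H$ contain, for each $y\in\mathcal Y$, the rules
$$\Big\langle\frac1{2(1-p_y)}\Big\rangle:\ y,\qquad p_y:\ y\leftarrow s,\qquad s\leftarrow y.$$

**Lemma 5.** *The module $H$ is proper, and $\mathrm P_H(Y\cup\{s\})=2^{-m}-\delta\mu(Y)$ for every $Y\subseteq\mathcal Y$.*

**Proof.** In a DPR, let $Y_1$ be the set of variables whose first rule is selected, and $Y_2$ the set of those whose second rule is selected. If $Y_1=\emptyset$, which has weight $\delta$, the least model is $\emptyset$. Otherwise it is $Y_1\cup Y_2\cup\{s\}$.

For each $y$, selecting neither rule has weight $\frac12$. So the event $Y_1\cup Y_2=Y$ has weight $2^{-m}$. The part of this event in which $Y_1=\emptyset$ has weight $\delta\mu(Y)$. Subtracting gives the formula. Finally,
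$$2^{-m}-\delta\mu(Y)=2^{-m}\Big(1-\prod_{y\in Y}\frac{p_y}{1-p_y}\Big)\ge0,$$
because each quotient lies in $(-1,0]$. □

### 7.4. Making a test proper

Our third tool cancels the uniform part of this distribution by a saturation, so that only $\mu$ remains.

Let $K$ be a relational negation-free program whose groundings are modules with a nullary own variable $bad$. We construct $K'$ in three steps.

1. For each rule $r$ of $K$ with $p_r<0$, introduce a predicate $y_r$ whose arguments are all the logical variables of $r$. Add this atom to the body of $r$, and make $r$ deterministic. Call the result $K^+$.
2. Let $\mathcal Y$ consist of the ground atoms $y$ of the predicates $y_r$, with $p_y=p_r$, and of one new nullary atom $z$, with $p_z=0$. Form $H$ for this $\mathcal Y$, using three rules per predicate, and stack $K^+$ on it.
3. Let $K'=\mathrm{Sat}(H\cup K^+,E)$, where $E$ is
$$\langle\tfrac32\rangle:e\leftarrow s,\qquad\langle\tfrac13\rangle:e\leftarrow s\wedge z,\qquad\langle\tfrac23\rangle:e\leftarrow s\wedge bad,\qquad\langle3\rangle:e\leftarrow s\wedge z\wedge bad.$$

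The program $K'$ has the same inputs as $K$, has size $O(\|K\|)$, and does not depend on $n$. The number $\delta$ in (3) has the form described in Section 5.2, with one term for each $y_r$ and one for $z$.

**Lemma 6.** *Fix $n$, and suppose that $\pi(J)=\mathrm P_K(\neg bad\mid J)$ is nonnegative for all $J$. Then $K'$ is proper, and $\mathrm P_{K'}(e\mid J)=\frac\delta2\,\pi(J)$.*

**Proof.** The module $K^+$ has no negative probabilities, so it is proper. By Lemma 5, so is $H\cup K^+$.

Put $\kappa(Y)=\mathrm P_{K^+}(\neg bad\mid J\cup Y)$. Each negative ground rule of $K$ has its own atom in $\mathcal Y$, and it is active in $K^+$ exactly when that atom is true. Atoms of $\mathcal Y$ that occur in no ground rule of $K^+$ sum out. Therefore
$$\pi(J)=\sum_Y\mu(Y)\,\kappa(Y).\tag{4}$$

The factors in $E$ give $\theta=1$ if $s$ is false or $bad$ is true. Otherwise they give $\theta=1+\frac12\varepsilon(Y)$, where $\varepsilon(Y)=1$ if $z\notin Y$ and $\varepsilon(Y)=-1$ if $z\in Y$. By (1) and Lemmas 4 and 5,
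$$\mathrm P_{K'}(e\mid J)=-\frac12\sum_Y\big(2^{-m}-\delta\mu(Y)\big)\,\varepsilon(Y)\,\kappa(Y).$$

The atom $z$ does not occur in $K^+$. Toggling it preserves $\kappa$ and changes the sign of $\varepsilon$, so $\sum_Y\varepsilon(Y)\kappa(Y)=0$. Also, $\mu(Y)=0$ whenever $z\in Y$, so $\mu(Y)\varepsilon(Y)=\mu(Y)$ for all $Y$. By (4), the displayed expression equals $\frac\delta2\pi(J)$. It is nonnegative, so $K'$ is proper by Lemma 4. □

### 7.5. The characterization

**Theorem 3.** *Let $R$ be strongly consistent for every $n\in\mathcal N$. Then $R$ has a proper translation on $\mathcal N$ if and only if there are a deterministic negation-free program $D$ (possibly with additional predicates), a number $\gamma\in(0,1]$ and an integer $\ell\ge0$ such that, for every $n\in\mathcal N$ and with $M_0=M(D)\cap V$:*

*(a) $R$ is proper;*

*(b) every possible model of $R$ contains $M_0$;*

*(c) $\mathrm P_R(M_0)\ge\gamma^{n^\ell}$.*

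*When these conditions hold, there is a proper translation of size $O(\|R\|+\|D\|+\ell)$.*

**Proof.** *Necessity.* Let $Q$ be a proper translation. Then (a) holds, since $\mathrm P_R$ is a marginal of $\mathrm P_Q$. Apply Lemma 3 to $Q$ to obtain $D$, $\gamma$ and $\ell$. Every possible model of $Q$ contains $M(D)$, which gives (b). Since $\mathrm P_Q\ge0$, we have $\mathrm P_R(M_0)\ge\mathrm P_Q(M(D))\ge\gamma^{n^\ell}$, which is (c).

*Sufficiency.* We build the translation in four steps. The rules do not depend on $n$, and the calculations hold for every $n\in\mathcal N$. Put
$$\pi(G)=\begin{cases}\mathrm P_R(G)&\text{if }G\ne M_0,\\0&\text{if }G=M_0,\end{cases}\qquad\qquad\eta=(\gamma/3)^{n^\ell}.$$
Then $\pi\ge0$ by (a), and $\sum_G\pi(G)=1-\mathrm P_R(M_0)$. Since $n^\ell\ge1$, condition (c) gives $3\eta\le\mathrm P_R(M_0)\le1$.

**Step 1: a proper test.** Take a copy of $D$ in which each predicate $b$ is renamed to a new predicate $m_b$. If a predicate $a$ of $R$ does not occur in $D$, then $m_a$ has no rules and is always false. Let $K$ consist of this copy, the checker $C(R)$, and
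$$\mathrm{Not}(m_a,\bar m_a),\qquad new\leftarrow g_a\wedge\bar m_a,\qquad\mathrm{Not}(new,old),\qquad bad\leftarrow old.$$
Here $new$ and $old$ are new nullary atoms, and the first two items are included for each predicate $a$ of $R$. We stack the rules with head $bad$ last.

By Lemma 1, the added rules force $bad$ exactly when $G\subseteq M_0$. By (b), the only possible model of $R$ with this property is $M_0$. So Lemma 2 gives $\mathrm P_K(\neg bad\mid G)=\pi(G)$. By Lemma 6, $K'$ is proper and $\mathrm P_{K'}(e\mid G)=\frac\delta2\pi(G)$.

Stack $K'$ on the guesses $\frac12:g_a$, and add a fact $\frac12:c$ for a new nullary atom $c$. The resulting module $Q_1$ is proper and has no inputs. With $\Lambda=4\cdot2^{|V|}/\delta$, it satisfies
$$\mathrm P_{Q_1}(G,e,c)=\mathrm P_{Q_1}(G,e,\neg c)=\pi(G)/\Lambda.$$

**Step 2: amplification.** Let $f$ be a new nullary atom, and let $Q_2$ be the saturation of $Q_1$ by
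$$\langle\eta\rangle:\ f,\qquad\langle\Lambda/\eta\rangle:\ f\leftarrow e,\qquad\langle2\eta\rangle:\ f\leftarrow e\wedge c.$$
These factors have the form described in Section 5.2. By Lemma 4,
$$\mathrm P_{Q_2}(G,e,\neg c,\neg f)=\pi(G),\qquad\mathrm P_{Q_2}(G,e,c,\neg f)=2\eta\,\pi(G),\tag{5}$$
and $\mathrm P_{Q_2}(\neg e,\neg f)=\eta\,\mathrm P_{Q_1}(\neg e)\le\eta$. Hence
$$\mathrm P_{Q_2}(f)\ \ge\ 1-\eta-(1+2\eta)\big(1-\mathrm P_R(M_0)\big)\ \ge\ \mathrm P_R(M_0)-3\eta\ \ge\ 0.$$
So $Q_2$ is proper. In its possible models, $f$ implies both $e$ and $c$.

**Step 3: accepting the guess.** Let $t$ be a new nullary atom. Stack on $Q_2$ the rules
$$\langle\eta\rangle:\ t\leftarrow e,\qquad\langle1/(2\eta)\rangle:\ t\leftarrow e\wedge c,\qquad\langle2\rangle:\ t\leftarrow f.$$
By (2), the probability of $t$ given a possible model of $Q_2$ is as follows.

| Model of $Q_2$ | $\neg e,\neg f$ | $e,\neg c,\neg f$ | $e,c,\neg f$ | $e,c,f$ |
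|---|---|---|---|---|
| Probability of $t$ | $0$ | $1-\eta$ | $\frac12$ | $0$ |

All entries lie in $[0,1]$, so the resulting module $Q_3$ is proper by (1). By (5),
$$\mathrm P_{Q_3}(G,t)=(1-\eta)\,\pi(G)+\tfrac12\cdot2\eta\,\pi(G)=\pi(G).\tag{6}$$

**Step 4: the output.** Stack on $Q_3$ another copy of $D$, with new predicates $o_b$, and then the rules
$$a\leftarrow o_a,\qquad a\leftarrow g_a\wedge t$$
for each predicate $a$ of $R$. Call the result $Q$. The added rules are deterministic, so $Q$ is proper.

The set of true original variables is $M_0\cup G$ if $t$ holds, and $M_0$ otherwise. By (b), $\pi(G)$ vanishes unless $G\supsetneq M_0$. So (6) shows that each $M\ne M_0$ has marginal probability $\pi(M)=\mathrm P_R(M)$. Both distributions sum to 1, so they also agree at $M_0$.

**Size.** The programs $K$, $K'$ and $Q_1$ have size $O(\|R\|+\|D\|)$. So do the rules $x\leftarrow f$, the rules expressing $\Lambda$, and the rules of Step 4. Each of the five uses of $\eta$ costs $O(\ell+1)$ symbols. □

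**Corollary 1.** *Let $R$ be strongly consistent and proper for every $n\in\mathcal N$. Then $R$ has a proper translation on $\mathcal N$ of size $O(\|R\|)$ in each of the following cases.*

1. *$R$ is translatable.*
2. *$R$ is a PLP-naf and $\mathrm P_R(\emptyset)>0$ for every $n\in\mathcal N$.*
3. *$R$ is propositional, and one of its possible models is contained in all the others.*

*For propositional $R$, the condition in case 3 is necessary for a proper translation of any size.*

**Proof.** In case 1, Lemma 3 supplies $D$, $\gamma$ and $\ell$.

In case 2, take $D=\emptyset$. Let $\ell$ be the largest number of logical variables in a rule, and let $\gamma$ be the product of $\min(p_r,1-p_r)$ over the rules with $0<p_r<1$. All weights are nonnegative, and each nonzero weight is at least $\gamma^{n^\ell}$. Hence $\mathrm P_R(\emptyset)\ge\gamma^{n^\ell}$.

In case 3, let $D$ list the least possible model $M_0$ as facts, and take $\ell=0$ and $\gamma=\mathrm P_R(M_0)$. Necessity follows from (b) and (c). □

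Case 1 has the hypotheses of Buchman and Poole's theorem for proper programs. It covers $R_k$, so auxiliary variables reduce $2^k$ rules to size $O(k)$ even when properness is required. Case 2 covers Example 1 for all population sizes at once. It also covers every strongly consistent PLP-naf in which all models are possible.

In cases 1 and 2, the parameters $D$, $\gamma$ and $\ell$ are read directly from the program. In case 3 we bound the size of the translation, and do not claim that $M_0$ can be found efficiently.

## 8. Conclusions

Negative probabilities can replace negation in every strongly consistent program of the kind considered here. With auxiliary variables the cost is linear, and the translation does not depend on the population size. Without them, the exponential cost of the earlier translation is unavoidable in the worst case.

Requiring a nonnegative distribution on the auxiliary variables restricts which programs can be translated. The program must be proper and have a least possible model. In the relational case, this model must be definable by a fixed deterministic negation-free program, and its probability must be at least inverse exponential in a polynomial of $n$. These conditions are also sufficient.

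Our translations use a linear number of auxiliary predicates. It remains open how few suffice for a translation of polynomial size.

The constructions rely on exact cancellation and on exponentially large products of factors. They allow exact inference methods for negation-free programs with negative probabilities to be applied to all strongly consistent programs. They give no guarantee for approximate inference, so that question from [3] also remains open.

## Appendix A

### A.1. Proof of Theorem 1

**Proof.** Let $V$ be the set of variables of $R_k$. A model is possible in $R_k$ if and only if each of its variables is the head of a rule whose body it makes true. Stable models always have this property. Conversely, selecting one such rule for each true variable gives a DPR of positive weight, and by acyclicity its stable model is the given one.

Let $Q$ be a negation-free program on $V$ with the same possible models. We delete any rule whose head occurs in its body, since such a rule never affects a least model.

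**$Q$ has no deterministic rules.** For each $x\in V$, the model $V\setminus\{x\}$ is possible. Indeed, it keeps at least two of $a_i,b_i,c_i$ for every $i$, and these support $u_i$ and, for $i=1$, also $h$. This model would violate any deterministic rule of $Q$ with head $x$.

**An identity for $Q$.** For $x\notin N$, let $q_x(N)$ be the product of $1-p_r$ over the rules of $Q$ with head $x$ and body contained in $N$. Since $Q$ has no deterministic rules, $q_x(N)>0$. For $N\subseteq S\subseteq V$, put
$$q(N,S)=\prod_{x\in S\setminus N}q_x(N).$$
Let $Q_S$ consist of the rules with heads in $S$, and put $\rho(N)=\mathrm P_{Q_N}(N)$.

A DPR of $Q_S$ has least model $N$ if and only if two conditions hold:

1. its rules with heads in $N$ have least model $N$;
2. it has no rule with head in $S\setminus N$ and body contained in $N$.

These conditions concern disjoint sets of rules, so $\mathrm P_{Q_S}(N)=\rho(N)\,q(N,S)$. Taking $S=V$ shows that $\rho(N)\ne0$ exactly when $N$ is possible. Summing over $N$ gives
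$$\sum_{N\subseteq S}\rho(N)\,q(N,S)=1\qquad\text{for every }S\subseteq V.$$
For $h\notin S$, comparing this identity for $S$ and for $S\cup\{h\}$ yields
$$\sum_{N\subseteq S}\rho(N)\,q(N,S)\,\big(1-q_h(N)\big)=\sum_{N\subseteq S}\rho(N\cup\{h\})\;q(N\cup\{h\},S\cup\{h\}).\tag{7}$$

**The rules with head $h$.** For $\tau\in\{a,b,c\}^k$, let $T_\tau$ contain all the $u_i$ and, for each $i$, the one variable among $a_i,b_i,c_i$ named by $\tau_i$. The model $T_\tau$ is possible.

Let $N\subseteq T_\tau$. In $N\cup\{h\}$, only the last rule of $R_k$ can support $h$. That rule needs every $u_i$, and $u_i$ in turn needs the variable named by $\tau_i$. So $N\cup\{h\}$ is possible if and only if $N=T_\tau$ and $\tau\in\{b,c\}^k$.

For $S\subsetneq T_\tau$, the right side of (7) is therefore 0. Since $q(S,S)=1$, induction on $|S|$ gives $\rho(S)(1-q_h(S))=0$ for all such $S$. For $S=T_\tau$, equation (7) now reads
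$$\rho(T_\tau)\,\big(1-q_h(T_\tau)\big)=\rho(T_\tau\cup\{h\}).$$
As $\rho(T_\tau)\ne0$, the function $\varphi(\tau)=\ln q_h(T_\tau)$ is nonzero exactly on $\{b,c\}^k$.

Call a subset of $\{a,b,c\}^k$ a *subcube* if it is obtained by fixing some coordinates, possibly none. For each rule $r$ with head $h$, the points $\tau$ for which $T_\tau$ contains the body of $r$ form a subcube or the empty set. The rule contributes $\ln(1-p_r)$ to $\varphi$ at exactly these points. So $\varphi$ is a linear combination of at most $|Q|$ indicator functions of subcubes.

**Counting terms.** We show by induction on $k$ that any such combination which is nonzero exactly on $\{b,c\}^k$ has at least $2^k$ terms. For $k=0$, a nonzero function needs at least one term.

For $k\ge1$, divide the terms into four groups, according to whether the last coordinate is free or is fixed to $a$, $b$ or $c$. Let $F_*,F_a,F_b,F_c$ be the sums of the groups, as functions of the first $k-1$ coordinates. Setting the last coordinate to $a$ gives $F_*+F_a=0$. Setting it to $b$ and to $c$ shows that both
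$$F_*+F_b\qquad\text{and}\qquad F_c-F_a\ \ (=F_c+F_*)$$
are nonzero exactly on $\{b,c\}^{k-1}$. These two expressions use disjoint groups of terms, and by induction each has at least $2^{k-1}$ terms. Hence $|Q|\ge2^k$. □
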